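# Calibrating high-dimensional higher-order ODE from one noisy snapshot per trajectory

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nonparametric methods for ordinary differential equations (ODEs) usually require the time between measurements to vanish. For first order systems on a regular grid this is unavoidable, because of aliasing. We show that systems of order $\nu\ge2$ behave differently. Under a Nyquist-type condition, the map from the initial state to the position at a single fixed lag determines the equation. We then consider $d$ equations, each a composition of $\beta$-smooth modules with $r$ inputs. The data are $n$ trajectories with known initial states, and each component is measured once, with noise and at its own time. We find the minimax risk up to constants, jointly in $n$, $d$ and the lag. At a fixed lag it is
$$n^{-2\beta/(2\beta+2+r)}+(\log d/n)^{\beta/(\beta+1)}.$$
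There is no discretization term, and the exponents do not involve $\nu$. The interaction network is recovered from order $\log d$ trajectories. With random measurement times, the same rate holds for every $\nu\ge1$ at arbitrarily long lags.

## 1 Introduction

Equations of order two or more describe mechanical systems, coupled oscillators and power grids. Instruments typically record positions but not their derivatives. The records are noisy, and they may be asynchronous and far apart in time. We ask how well the equation can be recovered from such data.

Consider the system
$$x^{(\nu)}(t)=f\big(x(t),x^{(1)}(t),\dots,x^{(\nu-1)}(t)\big),\qquad x(t)\in\mathbb R^d. \tag{1}$$
Li et al. (2021) set the goal of estimating $f$ as a function of the state, for any order, from asynchronous data, without the curse of dimensionality, and with selection of the relevant inputs. Their theorem controls the error along one densely observed trajectory, with $d$ fixed.

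One curve does not determine $f$ away from that curve, so the full goal calls for repeated experiments. We use the "stubble" design of Schötz (2024), in which the system is started from $n$ known states $Z_1,\dots,Z_n\in\mathbb R^{\nu d}$. Let $X_f^t(z)\in\mathbb R^d$ be the position at time $t$ of the solution started at $z$. We observe
$$y_{ji}=X_{f,j}^{t_{ji}}(Z_i)+\xi_{ji},\qquad j=1,\dots,d,\quad i=1,\dots,n. \tag{2}$$
The errors $\xi_{ji}\sim N(0,\sigma^2)$ are independent of each other and of the design. The times $t_{ji}\le\Delta$ may differ between components, and $\Delta$ need not tend to zero.

One would expect three obstacles.

1. Different equations may agree at the sampling times. For $\nu=1$ and a common lag $\Delta$, this forces a risk of order $\Delta^{2\beta}$, however large $n$ is.
2. Since $f$ is a $\nu$th derivative of the signal, the rate should deteriorate with $\nu$.
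3. Even when each $f_j$ has few inputs, $X^t_{f,j}$ can depend on all $\nu d$ coordinates. Direct and indirect interactions are then mixed.

We show that for $\nu\ge2$ all three can be overcome. The method differentiates once with respect to the initial state and never with respect to time.

Section 2 reviews earlier work. Section 3 gives the identification theorem, a two-stage estimator, and matching upper and lower bounds. Section 4 concludes. The proofs are in the appendices.

**Terminologies and Notation.** A state $z$ has coordinates $z_{l,k}=x_l^{(k)}$, for $1\le l\le d$ and $0\le k<\nu$. We call $z_l=(z_{l,k})_k\in\mathbb R^\nu$ its $l$th *block* and write $z^{(k)}=(z_{l,k})_l\in\mathbb R^d$. The symbol $|\cdot|$ is the maximum norm. The flow of (1) with right-hand side $g$ is $\Phi_g^t$, and its generator is
$$V_g=\sum_{l=1}^dV_{g,l},\qquad V_{g,l}=\sum_{k<\nu-1}z_{l,k+1}\partial_{l,k}+g_l(z)\,\partial_{l,\nu-1}.$$
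We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(\mu)$, where $\mu$ is the design of Definition 3. For vector-valued $u$, put $\|u\|_{\max}=\max_j\|u_j\|$. Constants $c,C$ may depend on $\nu$, $\sigma$, the parameters in Definitions 2 and 3, and an upper bound $T$ for $\Delta$. Unless stated otherwise, they do not depend on $n$, $d$, $\Delta$ or $f$.

## 2 Related Work

Two-stage methods smooth the trajectory and then fit the equation. Chen et al. (2017) treat sparse additive first order systems in this way. Li et al. (2021) treat higher order systems in the compositional class of Schmidt-Hieber (2020). Both need increasingly dense measurements.

The closest results are those of Schötz (2024) and Schötz and Siebel (2024). For first order Hölder systems in the stubble model, with fixed $d$ and time step $\Delta$, they prove that the minimax risk is of order $(n\Delta^2)^{-2\beta/(2\beta+d)}+\Delta^{2\beta}$. The rates of Henneuse (2025) contain a similar discretization term. Higher orders are usually handled by rewriting (1) as a first order system, as in Schötz (2024) and Pan and Bölcskei (2026). That reduction discards the structure that removes aliasing here.

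Yue et al. (2016) study aliasing in linear networks. Zeng et al. (2022) give a nonlinear sampling theorem that requires a Koopman-invariant space on which the generator is bounded. Theorem 1 needs only a bound on the first derivatives of $f$.

Several of our tools are classical. Integration by parts against the design density comes from average derivative estimation (Härdle and Stoker, 1989). We use thresholding on $\ell_q$ balls (Donoho and Johnstone, 1994) and a minimum distance criterion in the style of Yatracos (1985). Lemma 3 is a propagation bound of the type of Lieb and Robinson (1972). Theorem 1 is akin to the uniqueness of slowly growing solutions of equations with small delay, due to Ryabov and Driver; see Chicone (2003). The use of random times against aliasing goes back to Shapiro and Silverman (1960).

## 3 Methodology and Main Theorems

### 3.1 Identification from a Single Lag

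**Definition 1.** A $C^1$ function $f$ has *frequency at most* $\omega>0$ if, for all $z,\tilde z$,
$$|f(z)-f(\tilde z)|\le\max_k\omega^{\nu-k}|z^{(k)}-\tilde z^{(k)}|.$$

Every $C^1$ Lipschitz function has this property for some $\omega$. The oscillator $\ddot x=-\omega^2x$ has frequency $\omega$.

**Example 1.** Let $\dot x_2=1$ and $\dot x_1=A\cos(2\pi x_2/\Delta)$. The state at time $\Delta$ does not depend on $A$. So first order systems alias at arbitrarily small frequency, as shown by Schötz and Siebel (2024, Theorem 3.6).

Now let $\ddot x_2=1$ and $\ddot x_1=A\cos(2\pi\dot x_2/\Delta)$. The velocity at time $\Delta$ is again free of $A$, but the position is not:
$$x_1(\Delta)=x_1(0)+\Delta\dot x_1(0)-\frac{A\Delta^2}{2\pi}\sin\frac{2\pi\dot x_2(0)}{\Delta}.$$

The following operator extracts this information in general:
$$\Lambda_g^tF=\nu!\,t^{-\nu}F-(\nu-1)!\,t^{1-\nu}\,V_gF. \tag{3}$$
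It involves only first derivatives, whatever $\nu$ is.

**Theorem 1.** *Let $\nu\ge2$ and $d\ge1$. Suppose that $f$ and $g$ have frequency at most $\omega$, and that $0<\omega\Delta\le1/6$. If $X_f^\Delta=X_g^\Delta$, then $f=g$. Moreover, whenever $f-g$ is bounded,*
$$\sup|f-g|\le5\sup\big|\Lambda_g^\Delta(X_f^\Delta-X_g^\Delta)\big|.$$

**Example 2.** The oscillators with $\omega\Delta=\pi$ and $\omega\Delta=3\pi$ both give $x(\Delta)=-x(0)$. Some bound on $\omega\Delta$ is therefore necessary.

### 3.2 Stage 1: Thresholded Moment Estimator

Let $\lfloor\beta\rfloor$ be the largest integer strictly below $\beta$. A function is $(\beta,C_*)$-Hölder if its derivatives up to order $\lfloor\beta\rfloor$ are bounded by $C_*$, and those of order $\lfloor\beta\rfloor$ are $(\beta-\lfloor\beta\rfloor)$-Hölder continuous with constant $C_*$.

**Definition 2.** Fix $\beta>1$, $C_*>0$ and integers $r\ge1$, $L_*\ge0$. The class $\mathcal{CS}$ consists of the functions $\mathbb R^{\nu d}\to\mathbb R$ that are compositions of at most $L_*+1$ maps, where each component of each map depends on at most $r$ of its inputs and is $(\beta,C_*)$-Hölder in them. Put $s=r^{L_*+1}$.

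We assume $f\in\mathcal{CS}^d$. Both the modules and their inputs are unknown.

**Definition 3.** The design is $\mu=\rho^{\otimes d}$, where $\rho$ is a known positive $C^1$ density on $\mathbb R^\nu$. It satisfies $|\nabla\log\rho(\zeta)|\le C/(1+|\zeta|)$ and has a finite moment of order $m=4s\nu\beta$.

A Student density with more than $m$ degrees of freedom qualifies. For the upper bounds, the $Z_i$ are drawn independently from $\mu$. Define
$$\varsigma_n'=(n\Delta^{2\nu})^{-\frac{2\beta}{2\beta+r}}\vee(n\Delta^{2\nu-2})^{-\frac{2\beta}{2\beta+2+r}},\qquad 
\varsigma_n''=\frac{\log 2d}{n\Delta^{2\nu}}\vee\Big(\frac{\log 2d}{n\Delta^{2\nu-2}}\Big)^{\frac{\beta}{\beta+1}},$$
and $\varsigma_n=1\wedge(\varsigma_n'\vee\varsigma_n'')$. If $\varsigma_n=1$, we take $\hat f=0$. Otherwise set
$$\varepsilon=\varsigma_n^{1/2},\qquad h=\varepsilon^{1/\beta},\qquad H=C_1(\varepsilon^{-r/\beta}+\log 2d),\qquad \lambda=4v\sqrt{2H/n},$$
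where $C_1$ and $v$ are sufficiently large constants.

Let $\mathcal G$ be a maximal $\varepsilon$-separated subset of $\mathcal{CS}$ in $L^2(\mu)$. Our test functions are
$$\Psi=\{(a-a')/\|a-a'\|:\ a,a'\in\mathcal G,\ a\ne a'\}.$$
Remove the free motion by setting $R^t_{f,j}(z)=X^t_{f,j}(z)-\sum_kz_{j,k}t^k/k!$, and obtain $\tilde y_{ji}$ from $y_{ji}$ by the same subtraction. For a bounded weight $w$, a test function $\psi$ and $g\in\mathcal G^d$, Stage 1 estimates
$$\alpha_j(f;w,\psi)=\frac1n\sum_iE\big[w(t_{ji})\langle\psi,R^{t_{ji}}_{f,j}\rangle\big],\qquad 
\theta_j(f;w,\psi,g)=\frac1n\sum_iE\big[w(t_{ji})\langle\psi,V_gR^{t_{ji}}_{f,j}\rangle\big].$$
The expectations matter only when the times are random.

Write $\theta_j=\sum_l\theta_{jl}$, according to $V_g=\sum_lV_{g,l}$. Integration by parts gives
$$\langle\psi,V_{g,l}F\rangle=-\langle D_{g,l}\psi,F\rangle,\qquad 
D_{g,l}\psi=V_{g,l}\psi+\psi\,\{\partial_{l,\nu-1}g_l+V_{g,l}\log\rho(z_l)\}. \tag{4}$$
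Let $\mathrm{Av}_v$ denote the mean over $i$ after each term is clipped at $\pm v\sqrt{n/(2H)}$. The estimates are as follows.

- Set $\hat\alpha_j=\mathrm{Av}_v\{w(t_{ji})\psi(Z_i)\tilde y_{ji}\}$.
- If $\psi$ depends on block $l$, set $\hat\theta_{jl}=\mathrm{Av}_{v/h}\{-w(t_{ji})D_{g,l}\psi(Z_i)\tilde y_{ji}\}$.
- For every other $l$, use $\mathrm{Av}_v$ instead, and replace the result by zero if its modulus is at most $2\lambda$.
- Set $\hat\theta_j=\sum_l\hat\theta_{jl}$.

The thresholding prevents the noise in the $d$ indirect effects from accumulating.

### 3.3 Stage 2: Minimum Distance Estimator

Take $w_0(t)=\nu!(\Delta/t)^\nu$ and $w_1(t)=(\nu-1)!(\Delta/t)^{\nu-1}$. For deterministic times define
$$M_j(f;\psi,g)=\Delta^{-\nu}\alpha_j(f;w_0,\psi)-\Delta^{1-\nu}\theta_j(f;w_1,\psi,g)
=\frac1n\sum_i\langle\psi,\Lambda_g^{t_{ji}}R_{f,j}^{t_{ji}}\rangle.$$
Let $\hat M_j(\psi,g)$ be its Stage 1 estimate. The quantity $M_j(g;\psi,g)$ involves nothing unknown. The estimator is
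$$\hat f\in\operatorname*{argmin}_{g\in\mathcal G^d}\ \max_{j\le d,\ \psi\in\Psi}\big|\hat M_j(\psi,g)-M_j(g;\psi,g)\big|. \tag{5}$$

**Theorem 2.** *Let $\nu\ge2$. There is $\Delta_0>0$, independent of $n$ and $d$, such that for all $\Delta\le\Delta_0$ and all deterministic times $t_{ji}\in[\Delta/2,\Delta]$,*
$$\sup_{f\in\mathcal{CS}^d}E\|\hat f-f\|_{\max}^2\le C\varsigma_n.$$
*If $\varsigma_n<1$, then $\|\hat f-f\|_{\max}\le C_2\varepsilon$ with probability at least $1-d^{-1}\exp(-\varepsilon^{-r/\beta})$.*

**Theorem 3.** *Let $\nu\ge1$ and $r\le\nu d$.*

*(a) Choose the initial states and the times in $[0,\Delta]$ in any way that is independent of the errors. Every estimator $\tilde f$ based on (2) satisfies*
$$\sup_{f\in\mathcal{CS}^d}E\|\tilde f-f\|_{\max}^2\ge c\,\varsigma_n.$$

*(b) Let $d>r$. Suppose instead that the initial states are unobserved and drawn from an unknown law whose density with respect to $\mu$ lies in $[1/2,2]$. Each component is measured $n$ times in total, over any number of trajectories. Then the minimax risk is at least $c\,n^{-2\beta/(2\beta+2\nu+r)}$.*

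Theorems 2 and 3(a) show that $\varsigma_n$ is the minimax rate, with no logarithmic gap. The rate decreases in $\Delta$, so later measurements are more informative up to $\Delta_0$. Part (a) allows repeated initial states. Hence spending the same budget on densely sampled trajectories cannot improve on one snapshot per trajectory.

Part (b) explains where the gain comes from. Without the initial states, all $\nu$ derivatives must be paid for in the exponent.

### 3.4 Variable Selection

Measure the importance of the input $z_{l,k}$ for a function $a$ by
$$I_{l,k}(a)=\big\|a-E[a\mid\text{all coordinates except }z_{l,k}]\big\|.$$
For continuous $a$, this vanishes exactly when $a$ does not depend on $z_{l,k}$.

**Corollary 1.** *In the setting of Theorem 2, let $\varsigma_n<1$ and suppose that every nonzero $I_{l,k}(f_j)$ exceeds $2C_2\varepsilon$. With the probability stated there, the sets $\{(l,k):I_{l,k}(\hat f_j)>C_2\varepsilon\}$ are the true input sets for all $j$.*

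*Conversely, let $d\ge4$. Every selector fails with probability at least $c$ for some $f\in\mathcal{CS}^d$ whose nonzero importances are all at least $c(1\wedge\varsigma_n'')^{1/2}$.*

The first statement holds because $I_{l,k}$ is 1-Lipschitz on $L^2(\mu)$. The second is proved in Appendix C. For a fixed lag and a fixed small minimal importance, order $\log d$ trajectories are therefore necessary and sufficient.

### 3.5 Irregular Times and Long Lags

Random measurement times remove both restrictions in Theorem 2.

**Theorem 4.** *Let $\nu\ge1$ and fix any $0\le\Delta'<\Delta<\infty$. Suppose that the $t_{ji}$ are independent, uniform on $[\Delta',\Delta]$, and independent of the $Z_i$. There is an estimator with*
$$\sup_{f\in\mathcal{CS}^d}E\|\hat f-f\|^2_{\max}\le C\Big\{n^{-\frac{2\beta}{2\beta+2+r}}+\Big(\frac{\log 2d}{n}\Big)^{\frac\beta{\beta+1}}\Big\},$$
*where $C$ also depends on $\Delta'$ and $\Delta$.*

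This rate is optimal by Theorem 3(a). Schötz and Siebel (2024, Remark 3.9) ask whether varying time steps lead to a faster minimax rate than regular ones. For random times, they do.

### 3.6 Computational Complexity

Stage 1 forms $O(d^2|\mathcal G|^3)$ averages, since $\hat\theta_{jl}$ involves $g$ only through $g_l$. Stage 2 searches $\mathcal G^d$. We make no claim of computational efficiency.

The output can be stored as a deep network. Each $\hat f_j$ lies in $\mathcal{CS}$. By Lemma 1 of Li et al. (2021), on any fixed cube it is uniformly within $\varepsilon$ of a ReLU network with $O(\varepsilon^{-r/\beta}\log(2/\varepsilon))$ nonzero weights. That network attains the same rate on the cube.

## 4 Conclusion

When initial states are known, higher order equations are easier to identify than general first order ones. One position measurement per component and trajectory determines the equation. It also gives the optimal rate, whose exponents are free of the order and in which the dimension enters only through $\log d$.

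The estimator uses the design density and the parameters of the class, and we have not studied it numerically. Adaptation, efficient algorithms and the best constant in Theorem 1 remain open. For $\nu=2$ that constant lies between $1/6$ and $3\pi$.

## References

- Chen, S., Shojaie, A. and Witten, D. (2017). Network reconstruction from high-dimensional ordinary differential equations. *JASA* 112.
- Chicone, C. (2003). Inertial and slow manifolds for delay equations with small delays. *J. Differential Equations* 190.
- Donoho, D. and Johnstone, I. (1994). Minimax risk over $\ell_p$-balls for $\ell_q$-error. *Probab. Theory Related Fields* 99.
- Härdle, W. and Stoker, T. (1989). Investigating smooth multiple regression by the method of average derivatives. *JASA* 84.
- Henneuse, H. (2025). Pointwise minimax vector field reconstruction from noisy ODE. arXiv:2503.08355.
- Li, K., Wang, F., Liu, R., Yang, F. and Shang, Z. (2021). Calibrating multi-dimensional complex ODE from noisy data via deep neural networks. arXiv:2106.03591.
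- Lieb, E. and Robinson, D. (1972). The finite group velocity of quantum spin systems. *Comm. Math. Phys.* 28.
- Pan, Y. and Bölcskei, H. (2026). Recovering governing equations from solution data: identifiability bounds for linear and nonlinear ODEs. arXiv:2606.27285.
- Schmidt-Hieber, J. (2020). Nonparametric regression using deep neural networks with ReLU activation function. *Ann. Statist.* 48.
- Schötz, C. (2024). Nonparametric estimation of ordinary differential equations: snake and stubble. arXiv:2407.14989.
- Schötz, C. and Siebel, M. (2024). Lower bounds for nonparametric estimation of ordinary differential equations. arXiv:2407.14993.
- Shapiro, H. and Silverman, R. (1960). Alias-free sampling of random noise. *J. SIAM* 8.
- Tsybakov, A. (2009). *Introduction to Nonparametric Estimation*. Springer.
- van der Vaart, A. and Wellner, J. (1996). *Weak Convergence and Empirical Processes*. Springer.
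- Yatracos, Y. (1985). Rates of convergence of minimum distance estimators and Kolmogorov's entropy. *Ann. Statist.* 13.
- Yue, Z. et al. (2016). Systems aliasing in dynamic network reconstruction: issues on low sampling frequencies. arXiv:1605.08590.
- Zeng, Z., Yue, Z., Mauroy, A., Gonçalves, J. and Yuan, Y. (2022). A sampling theorem for exact identification of continuous-time nonlinear dynamical systems. arXiv:2204.14021.

## Appendix A: Proof of Theorem 1

For $C^1$ Lipschitz functions $f,g$, put
$$u=f-g,\qquad J^t=\partial X_f^t/\partial z^{(\nu-1)},\qquad e(\tau)=f\circ\Phi_f^\tau-g\circ\Phi_g^\tau.$$
For $k\ge1$ let $p_k(\tau)=k(1-\tau)^{k-1}$, a probability density on $[0,1]$.

**Lemma 1.** *For $\nu\ge1$,*
$$(\partial_t-V_g)X_f^t=J^tu. \tag{6}$$
*For $\nu\ge2$, we have $\int_0^1|p_\nu-p_{\nu-1}|\le1/2$ and*
$$\Lambda_g^t(X_f^t-X_g^t)=(\nu-1)!\,t^{1-\nu}J^tu+\int_0^1(p_\nu-p_{\nu-1})(\tau)\,e(t\tau)\,d\tau. \tag{7}$$

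*Proof.* Differentiating $X_f^t\circ\Phi_f^\tau=X_f^{t+\tau}$ at $\tau=0$ gives $V_fX_f^t=\partial_tX_f^t$. Since $V_f-V_g=\sum_lu_l\partial_{l,\nu-1}$, (6) follows.

Let $W=X_f^t-X_g^t$. Applying (6) to both terms gives $V_gW=\partial_tW-J^tu$. The time derivatives of $W$ of orders $0,\dots,\nu-1$ vanish at $t=0$, and $\partial_t^\nu W=e(t)$. By Taylor's formula,
$$W=\frac{t^\nu}{\nu!}\int_0^1p_\nu(\tau)e(t\tau)\,d\tau,\qquad 
\partial_tW=\frac{t^{\nu-1}}{(\nu-1)!}\int_0^1p_{\nu-1}(\tau)e(t\tau)\,d\tau.$$
Substitution in (3) gives (7). Finally, $p_\nu-p_{\nu-1}$ is the derivative of $\tau(1-\tau)^{\nu-1}$. Its $L^1$ norm is therefore $\frac2\nu(1-\frac1\nu)^{\nu-1}\le\frac12$. ∎

**Proof of Theorem 1.** Rescale time so that $\Delta=1$ and $\omega\le1/6$. Then $f$ is $\frac16$-Lipschitz in the maximum norm. Fix $z$ and put $a(\tau)=|u(\Phi_g^\tau z)|$.

On $[0,1]$ we have $|\Phi_f^\tau z-\Phi_g^\tau z|\le\sup|e|$. Hence $\sup|e|\le\sup a+\frac16\sup|e|$, which gives $\sup|e|\le\frac65\sup a$.

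The function $y(\tau)=J^\tau(z)u(z)$ solves the linearized equation, with $y^{(\nu-1)}(0)=u(z)$ and all lower derivatives zero at $0$. Thus $|y^{(\nu)}|\le\frac16\sup|y^{(\nu-1)}|$ on $[0,1]$, and so $|y^{(\nu-1)}-u(z)|\le\frac15|u(z)|$. Also $(\nu-1)!\,y(1)=\int_0^1p_{\nu-1}\,y^{(\nu-1)}$. By (7),
$$\big|\Lambda_g^1(X_f^1-X_g^1)(z)-u(z)\big|\le\tfrac15a(0)+\tfrac35\sup_{[0,1]}a.$$
For bounded $u$, taking suprema over $z$ proves the stability estimate.

If $X_f^1=X_g^1$, we obtain $a(0)\le\frac34\sup_{[0,1]}a$ at every starting point. Iteration gives $a(0)\le(3/4)^N\sup_{[0,N]}a$. The vector field of $g$ is $\omega$-Lipschitz in the norm $\max_k\omega^{-k}|z^{(k)}|$, and $u$ is Lipschitz. Hence $a(\tau)=O(e^{\tau/6})$. Since $e^{1/6}<4/3$, letting $N\to\infty$ gives $u(z)=0$. ∎

## Appendix B: Proof of Theorem 2

We begin with four lemmas. Only Lemma 4 requires $\nu\ge2$. By the chain rule, each $a\in\mathcal{CS}$ depends on at most $s$ coordinates and is $(\beta,B)$-Hölder, for a constant $B$.

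We use the following entropy bound (van der Vaart and Wellner, 1996, Theorem 2.7.1). On a box in $\mathbb R^p$ with sides at least 1, a fixed Hölder ball of smoothness $\beta$ has sup-norm $\delta$-entropy at most
$$C\,(\text{volume of the box})\,\delta^{-p/\beta}. \tag{8}$$

**Lemma 2.** *We have $\log|\mathcal G|\le C(\varepsilon^{-r/\beta}+\log 2d)$. For $\psi\in\Psi$ and all $l,k$,*
$$|\psi|\le 2B/\varepsilon,\qquad \|(1+|z_l|)\psi\|+\|(1+|z_l|)\partial_{l,k}\psi\|\le C/h.$$

*Proof.* Unfold a composition into a tree with boundedly many modules. There are at most $C(\nu d)^s$ choices of the tree and its input coordinates. Modules above the first layer have arguments in $[-C_*,C_*]^r$, so (8) applies to them directly.

For a first-layer module, cover the Hölder ball on $[-2^p,2^p]^r$ to accuracy $\varepsilon2^{p(\beta+1)}$, for $p=0,1,\dots$, and use the $p$th approximant on the $p$th dyadic shell. The total entropy is at most $C\varepsilon^{-r/\beta}\sum_p2^{-pr/\beta}$. The error at $\zeta$ is at most $C\varepsilon(1+|\zeta|)^{\beta+1}$, which has $L^2$ norm at most $C\varepsilon$ because $m\ge2\beta+2$. All modules are Lipschitz, so errors propagate with bounded factors. Rescaling $\varepsilon$ by a constant bounds the packing number.

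Now write $\psi=a/\|a\|$, where $a$ is $(\beta,2B)$-Hölder and $\|a\|\ge\varepsilon=h^\beta$. The sup bound is immediate. Put $\kappa=1+|z_l|$. Since $\kappa\le h^{-1}+h^{\beta-1}\kappa^\beta$, we get $\|\kappa\psi\|\le C/h$.

Choose a bounded kernel $K$ on $[-\frac12,\frac12]$ with $\int K(y)y^p\,dy=\mathbf 1(p=1)$ for $0\le p\le\lfloor\beta\rfloor$. Let $S_y$ add $h\kappa y$ to the coordinate $z_{l,k}$. Taylor's formula gives
$$\kappa\,\partial_{l,k}a=h^{-1}\int K(y)\,a\circ S_y\,dy+O(h^{\beta-1}\kappa^\beta).$$
In that coordinate $S_y$ has slope in $[\frac12,\frac32]$. By Definition 3 it changes $\rho(z_l)$ by a bounded factor. Thus $\|a\circ S_y\|\le C\|a\|$, and $\|\kappa\,\partial_{l,k}a\|\le C(h^{-1}\|a\|+h^{\beta-1})$. Divide by $\|a\|$. ∎

For $f\in\mathcal{CS}^d$, set $A_{jl}=1+\nu B$ if $l=j$ or $f_j$ depends on block $l$, and $A_{jl}=0$ otherwise. Put $b=(I+A)e^{TA}$.

**Lemma 3.** *For each $q\in(0,1]$, $\max_j\sum_lb_{jl}^q\le C_q$. For $|t|\le T$, the $(j,l)$ blocks of $D\Phi_f^t$ and $\partial_tD\Phi_f^t$ have norm at most $b_{jl}$. For $0\le t\le T$,*
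$$|R^t_{f,j}|\le Bt^\nu,\qquad|\partial_{l,k}R^t_{f,j}|\le t^\nu b_{jl}.$$

*Proof.* Each row of $A$ has at most $s+1$ nonzero entries. Expanding the exponential over paths and using the subadditivity of $x^q$,
$$\sum_l(e^{TA})_{jl}^q\le\sum_{p\ge0}(s+1)^p\Big(\frac{\{T(1+\nu B)\}^p}{p!}\Big)^q<\infty.$$
The same argument applies to $Ae^{TA}$.

The blocks of the Jacobian of the vector field are bounded by the entries of $A$. Picard iteration of the variational equation gives the bounds on the flow. The last two bounds follow from
$$R^t_{f,j}=\int_0^t\frac{(t-\tau)^{\nu-1}}{(\nu-1)!}\,f_j\circ\Phi_f^\tau\,d\tau.\qquad∎$$

**Lemma 4.** *Let $\nu\ge2$. There is $\Delta_0\in(0,1]$ such that, for $0<t\le\Delta_0$ and $f,g\in\mathcal{CS}^d$,*
$$\|\Lambda_g^t(X_f^t-X_g^t)-u\|_{\max}\le\tfrac34\|u\|_{\max}.$$

*Proof.* Take $T=1$. We first show that, for small $\tau$,
$$\|u_j\circ\Phi_g^\tau\|\le(1+C\tau)\|u_j\|. \tag{9}$$
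Let $S$ be the set of at most $2s$ blocks on which $u_j$ depends, and fix the other blocks. The map $z_S\mapsto(\Phi_g^\tau z)_S$ acts in at most $2s\nu$ dimensions, and its Jacobian is within $C\tau$ of the identity. It is therefore a diffeomorphism with determinant at least $1-C\tau$.

Moreover $|V_{g,l}\log\rho|\le C$, so $\rho(z_l)\le e^{C\tau}\rho((\Phi_g^\tau z)_l)$. Changing variables in $z_S$ and then integrating over the other blocks proves (9).

Let $E^*=\sup_{\tau\le t}\|e(\tau)\|_{\max}$, which is finite. Every coordinate of $\Phi_f^\tau-\Phi_g^\tau$ has $L^2$ norm at most $tE^*$. Since
$$e_j(\tau)=u_j\circ\Phi_g^\tau+(f_j\circ\Phi_f^\tau-f_j\circ\Phi_g^\tau),$$
we get $E^*\le(1+Ct)\|u\|_{\max}+sBtE^*$.

By Lemma 3, the entries of $(\nu-1)!\,t^{1-\nu}J^t-I$ are bounded by $Ctb_{jl}$. So (7) gives the claim with factor $\frac12+Ct$, which is at most $\frac34$ for small $\Delta_0$. ∎

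**Lemma 5.** *Let the times lie in $[0,\Delta]$, be independent across $i$, and be independent of the $Z_i$. Run Stage 1 with at most $C$ weights bounded by $C$, and with a family of test functions of log-cardinality at most $C(\varepsilon^{-r/\beta}+\log 2d)$. Suppose that each test function $\psi$ is $C^1$, is bounded with bounded gradient, depends on at most $C$ blocks, and satisfies*
$$\|\psi\|\le C,\qquad\|(1+|z_l|)\partial_{l,k}\psi\|\le C/h.$$
*For large $v$ and $C_1$, with probability at least $1-2e^{-H}$,*
$$|\hat\alpha_j-\alpha_j|\le C\varepsilon\Delta^\nu,\qquad|\hat\theta_j-\theta_j|\le C\varepsilon\Delta^{\nu-1}$$
*simultaneously for all $j,w,\psi$ and $g\in\mathcal G^d$.*

*Proof.* Formula (4) is valid for $F=R^t_{f,j}$, because the vector field being integrated and its divergence are both integrable. The unclipped averages are therefore unbiased.

The expression in braces in (4) is bounded, and $E[\tilde y_{ji}^2\mid Z_i,t_{ji}]\le C$. So the terms averaged by $\mathrm{Av}_v$ and $\mathrm{Av}_{v/h}$ have second moments at most $v^2$ and $v^2/h^2$, respectively.

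Put $x=2H$. In $\mathrm{Av}_v$, clipping causes a bias of at most $v\sqrt{x/n}$. By Bernstein's inequality, the deviation exceeds $(\sqrt2+\frac23)v\sqrt{x/n}$ with probability at most $2e^{-x}$. Each average involves $g$ through at most one component, so there are at most $e^H$ averages when $C_1$ is large. With probability at least $1-2e^{-H}$, all errors of $\mathrm{Av}_v$ are thus at most $\lambda$, and all errors of $\mathrm{Av}_{v/h}$ are at most $\lambda/h$.

The definition of $\varsigma_n$ gives
$$\lambda\le C\varepsilon\Delta^{\nu-1}(\Delta\wedge h).$$
This handles $\hat\alpha_j$ and the boundedly many unthresholded terms.

For the other terms, thresholding leaves an error of at most $3(|\theta_{jl}|\wedge\lambda)$. By Lemma 3, $|\theta_{jl}|\le C\Delta^\nu b_{jl}$ uniformly in $g$. Take $q=1/(\beta+1)$. The sum of these errors is at most
$$3\lambda^{1-q}\sum_l|\theta_{jl}|^q\le C(h^{\beta+1}\Delta^{\nu-1})^{1-q}\Delta^{\nu q}=C\varepsilon\Delta^{\nu-1+q}\le C\varepsilon\Delta^{\nu-1}.\qquad∎$$

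**Proof of Theorem 2.** The case $\varsigma_n=1$ is trivial. Otherwise Lemma 2 shows that Lemma 5 applies to $\Psi$. We have $R_f^t-R_g^t=X_f^t-X_g^t$. On the event of Lemma 5, Lemma 4 therefore gives, for all $j,\psi,g$,
$$\big|\hat M_j(\psi,g)-M_j(g;\psi,g)-\langle\psi,f_j-g_j\rangle\big|\le\tfrac34\|f-g\|_{\max}+C\varepsilon. \tag{10}$$
By maximality of $\mathcal G$, there is $g^*\in\mathcal G^d$ with $\|f-g^*\|_{\max}\le\varepsilon$. By (10), the criterion (5) is at most $C\varepsilon$ at $g^*$, and hence also at $\hat f$.

Let $g\in\mathcal G^d$ have $\delta=\|f-g\|_{\max}>\varepsilon$, attained at index $j$. Then $\psi=(g_j^*-g_j)/\|g_j^*-g_j\|$ belongs to $\Psi$, and
$$\langle\psi,f_j-g_j\rangle\ge\delta-2\varepsilon. \tag{11}$$
By (10), the criterion at $g$ is at least $\delta/4-C\varepsilon$. Consequently $\|\hat f-f\|_{\max}\le C_2\varepsilon$.

Off the event, the loss is at most $4B^2$. This happens with probability at most $2e^{-H}\le d^{-1}\exp(-\varepsilon^{-r/\beta})\le C\varepsilon^2$. ∎

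## Appendix C: Proof of Theorem 3

We use two facts from Tsybakov (2009).

- *Fano's method (Theorem 2.5).* Suppose that $M+1\ge3$ hypotheses are $2\delta$-separated and have pairwise Kullback–Leibler divergences at most $\frac1{10}\log M$. Then every estimator errs by at least $\delta$, with probability at least $c$, under one of them.
- *The Varshamov–Gilbert bound (Lemma 2.9).* For $N\ge8$, the cube $\{0,1\}^N$ contains at least $2^{N/8}+1$ points at mutual Hamming distance at least $N/8$.

Put $c_0=C_*/2$, and let $\eta>0$ be a small constant. Fix a nonzero smooth function $\phi$ with compact support in $(0,1)^r$. For small constants $c_1,h_0$ and $h\le h_0$, place $N\asymp h^{-r}$ translates $\phi_p$ of $\phi(\cdot/h)$ in disjoint cubes inside $[-c_1,c_1]^r$, with $N\ge8$. In this appendix $h$ is chosen separately in each step.

**The term $\varsigma_n'$.** Choose a set $S$ of $r$ coordinates that contains $(1,\nu-1)$ and is closed under $(l,k)\mapsto(l,k+1)$ for $k<\nu-1$. Let $f^0=(c_0,0,\dots,0)$. For $\gamma\in\{0,1\}^N$ define
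$$G_\gamma=\eta h^{\beta+1}\sum_p\gamma_p\phi_p(z_S),\qquad a_\gamma=V_{f^0}G_\gamma,\qquad f^\gamma=(c_0+a_\gamma,0,\dots,0).$$
The function $a_\gamma$ depends only on $z_S$ and has Hölder norm at most $C\eta$. Hence $f^\gamma\in\mathcal{CS}^d$.

On the supports, $V_{f^0}$ acts as $c_0\partial_{1,\nu-1}$ plus terms with coefficients at most $c_1$. The density of $z_S$ is bounded below there. For small $c_1$, each bump thus contributes at least $c\eta^2h^{2\beta+r}$ to the squared distance. A Varshamov–Gilbert family is therefore $c\eta h^\beta$-separated.

Along any trajectory of $f^\gamma$,
$$\frac d{dt}G_\gamma=a_\gamma+a_\gamma\,\partial_{1,\nu-1}G_\gamma=a_\gamma+O(\eta^2h^{2\beta}).$$
Since $\beta>1$, this gives $|\int_0^ta_\gamma|\le C\eta h^{\beta+1}$. Trivially, $|\int_0^ta_\gamma|\le C\eta h^\beta\Delta$ as well. Integrate $\nu-1$ more times. Then $x_1(t)$ differs from its value under $f^0$ by at most $C\eta h^\beta\Delta^{\nu-1}(h\wedge\Delta)$, and the other components are unchanged. For every design, all divergences are at most
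$$C\eta^2nh^{2\beta}\Delta^{2\nu-2}(h\wedge\Delta)^2. \tag{12}$$
With $h=h_0(1\wedge\varsigma_n')^{1/(2\beta)}$, this is at most $C\eta^2h^{-r}$. For small $\eta$, Fano's method gives the lower bound $c(1\wedge\varsigma_n')$.

**The term $\varsigma_n''$.** For $d\le3$ we have $1\wedge\varsigma_n''\le C(1\wedge\varsigma_n')$, so let $d\ge4$. For $l=2,\dots,d$ define
$$f^l=\big(\eta h^\beta\cos(z_{l,\nu-1}/h),\,c_0,\dots,c_0\big),\qquad h=(1\wedge\varsigma_n'')^{1/(2\beta)}.$$
The squared importance of $z_{l,\nu-1}$ for $\cos(z_{l,\nu-1}/h)$ is positive and continuous in $h\in(0,1]$. By the Riemann–Lebesgue lemma it tends to $1/2$ as $h\to0$. Hence $I_{l,\nu-1}(f_1^l)\ge c\eta h^\beta$. The same number bounds the pairwise distances from below, because the other hypotheses do not involve $z_{l,\nu-1}$.

That coordinate moves at speed $c_0$, so the time integral of the cosine is at most $\Delta\wedge(2h/c_0)$. Thus (12) holds again, and now it is at most $C\eta^2\log 2d$. Fano's method completes part (a). A correct selector identifies $l$, so this also proves the converse in Corollary 1.

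**Part (b).** Let $S=\{(l,\nu-1):2\le l\le r+1\}$ and $\partial=c_0\partial_{2,\nu-1}$. Put
$$G_\gamma=\eta h^{\beta+\nu}\sum_p\gamma_p\phi_p(z_S),\qquad f^\gamma=(\partial^\nu G_\gamma,\,c_0,0,\dots,0).$$
These functions lie in $\mathcal{CS}^d$, and a Varshamov–Gilbert family is $c\eta h^\beta$-separated.

Draw $Z^0\sim\mu$, and form the initial state by adding $\partial^kG_\gamma(Z^0_S)$ to $Z^0_{1,k}$ for each $k<\nu$. This shear has Jacobian one and moves block 1 by at most $C\eta$. For small $\eta$, the resulting law is admissible.

The solution satisfies $x_1(t)=\sum_kZ^0_{1,k}t^k/k!+G_\gamma(z_S(t))$, and its other components do not depend on $\gamma$. Even if every $Z^0$ is revealed, the divergences are at most $C\eta^2nh^{2\beta+2\nu}$. Apply Fano's method with $h=h_0n^{-1/(2\beta+2\nu+r)}$. ∎

## Appendix D: Proof of Theorem 4

Take $T=\Delta$, and allow constants to depend on $\Delta'$ and $\Delta$. It suffices to prove the bound $C\varsigma_n$ when $\varsigma_n<1$. Let $\mathcal P_K$ be the set of $C^1$ functions $p$ that depend on at most $K$ blocks and satisfy $|p|\le K$ and $|\nabla p|\le K$.

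**Lemma 6.** *For each $\eta>0$ there are $K$ and sets $\mathcal P_\psi\subset\mathcal P_K$, for $\psi\in\Psi$, with $\log|\mathcal P_\psi|\le C_\eta(\varepsilon^{-r/\beta}+\log 2d)$ and the following property. For every $f\in\mathcal{CS}^d$ and every entry $P$ of $(D\Phi_f^{\Delta'})^{-1}$, some $p\in\mathcal P_\psi$ satisfies $\|\psi(P-p)\|\le2\eta$. The number $K$ does not depend on $n$ or $d$.*

*Proof.* Let $P$ lie in block row $j$. Let $N_i$ be the set of blocks reachable from $j$ in at most $i$ steps in the graph of $A$, so that $|N_i|\le(s+1)^i$.

The matrix $Q(t)=(D\Phi_f^t)^{-1}$ solves $\dot Q=-Q\,\mathsf J(\Phi_f^t)$, where $\mathsf J$ is the Jacobian of the vector field. In the maximum norm, $\mathsf J$ is bounded and Hölder continuous of order $\kappa=1\wedge(\beta-1)$, and $\Phi^t_f$ is Lipschitz, all uniformly in $d$. Hence $|P(z)-P(\tilde z)|\le C|z-\tilde z|^\kappa$.

Suppose now that $z$ and $\tilde z$ agree on $N_{2i}$. Let $\delta_k(t)$ be the largest difference between their trajectories on $N_k$. Boundedness of $f$ gives $\delta_{2i}\le C$. Also $\delta_{k-1}(t)\le C\int_0^t\delta_k$ for $k\le2i$. Therefore $\delta_i\le C^{i+1}/i!$.

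In the Picard series for row $j$ of $Q$, the terms of order at most $i$ involve only the trajectory on $N_i$. The remaining terms sum to at most $C^{i+1}/i!$. So $|P(z)-P(\tilde z)|\to0$ as $i\to\infty$, uniformly in $f$ and $d$. Set the blocks outside $N_{2i}$ to zero and mollify in the others. For large $i$ and $K$, this gives an element of $\mathcal P_K$ within $\eta$ of $P$ in sup norm.

Let $\mathcal P_\psi$ be a maximal $\eta$-separated subset of $\mathcal P_K$ for the seminorm $p\mapsto\|\psi p\|$. It remains to bound its size. There are at most $d^K$ choices of blocks. Given the blocks, take a box with half-side $R\varepsilon^{-2/m}$ in those on which $\psi$ depends, and half-side $R$ in the others.

The mass of $\psi^2\mu$ outside this box is at most $CKR^{-m}$. This follows from Markov's inequality, using $|\psi|\le2B/\varepsilon$ for blocks of the first kind and independence for the others. For a large constant $R$, the outside contributes at most $\eta/2$ to any distance.

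The box has volume at most $C_\eta\varepsilon^{-4s\nu/m}=C_\eta\varepsilon^{-1/\beta}$. Applying (8) with smoothness one completes the proof. ∎

**Proof of Theorem 4.** For $g\in\mathcal G^d$ and $u=f-g$, put $Y(t)=D\Phi_f^t\,\iota u$. Here $\iota u$ has entries $u_l$ in the coordinates $(l,\nu-1)$ and zeros elsewhere. The variational equation gives $Y_{l,k}=\partial_t^kY_{l,0}$. By (6),
$$Y_{l,0}(t)=(\partial_t-V_g)R^t_{f,l}-\frac{t^{\nu-1}}{(\nu-1)!}\,g_l.$$
By Lemma 3,
$$\|Y_{l,k}(t)\|+\|\partial_tY_{l,k}(t)\|\le C\|u\|_{\max}. \tag{13}$$

Let $\eta<\Delta-\Delta'$ be a small constant. Let $\chi$ be a smooth probability density with compact support in $(\Delta',\Delta'+\eta)$, and set $\bar Y_{l,k}=\int\chi(t)Y_{l,k}(t)\,dt$. Integration by parts in time gives, for any test function $\varphi$,
$$(-1)^{k+1}\langle\varphi,\bar Y_{l,k}\rangle=(\Delta-\Delta')\big\{\alpha_l(f;\chi^{(k+1)},\varphi)+\theta_l(f;\chi^{(k)},\varphi,g)\big\}+\langle\varphi,g_l\rangle\int\frac{\chi^{(k)}(t)\,t^{\nu-1}}{(\nu-1)!}\,dt.$$
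The last term is known.

Use the test functions $\varphi=\psi p$, with $\psi\in\Psi$ and $p\in\mathcal P_\psi$. By Lemmas 2 and 6, they satisfy the hypotheses of Lemma 5. On its event, Stage 1 estimates every $\langle\varphi,\bar Y_{l,k}\rangle$ within $C_\eta\varepsilon$, uniformly in $g$. Let $\hat f$ minimize the largest modulus of these estimates over $g\in\mathcal G^d$. With $g^*$ as in Appendix B, (13) shows that this criterion is at most $C_\eta\varepsilon$ at $g^*$.

Now let $\delta=\|f-g\|_{\max}\ge4\varepsilon$, and choose $j$ and $\psi$ as in (11). Let $P_{l,k}$ be the entries of row $(j,\nu-1)$ of
$$(D\Phi_f^{\Delta'})^{-1}=D\Phi_f^{-\Delta'}\circ\Phi_f^{\Delta'}.$$
Then $u_j=\sum_{l,k}P_{l,k}Y_{l,k}(\Delta')$ and $|P_{l,k}|\le b_{jl}$. Put $\pi_{l,k}=|\langle\psi P_{l,k},Y_{l,k}(\Delta')\rangle|$, so that $\pi_{l,k}\le Cb_{jl}\delta$. By (11) and Lemma 3 with $q=1/2$,
$$\frac\delta2\le\sum_{l,k}\pi_{l,k}\le\big(\max_{l,k}\pi_{l,k}\big)^{1/2}\sum_{l,k}\pi_{l,k}^{1/2}\le C\big(\delta\max_{l,k}\pi_{l,k}\big)^{1/2}.$$
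Hence $\pi_{l,k}\ge c_2\delta$ for some $(l,k)$.

Replace $Y_{l,k}(\Delta')$ by $\bar Y_{l,k}$, and then $P_{l,k}$ by its approximant $p\in\mathcal P_\psi$. By (13) and Lemma 6, the inner product changes by at most $C\eta\delta$. Neither $c_2$ nor this $C$ depends on $\eta$, so we may fix $\eta$ with $C\eta\le c_2/2$.

The criterion at $g$ is then at least $c_2\delta/2-C_\eta\varepsilon$. Comparison with $g^*$ gives $\|\hat f-f\|_{\max}\le C\varepsilon$ on the event of Lemma 5. The bound in expectation follows as in Theorem 2. ∎
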